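\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[left=3cm,right=3cm,bottom=3cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wd}{W_{\rm doe}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The Minimal Work for Building Gaussian Process Surrogate Models
from Inexact Simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate models for inverse problems are trained on simulations, and a
simulation with tolerance $\tau$ takes work $\tau^{-2s}$. Semler and Weiser
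choose positions and tolerances by a design problem that treats the simulation
errors as independent Gaussian variables. Actual discretization errors are
deterministic and correlated. We assume only that the solver meets its tolerance,
and ask for the least work over all adaptive, randomized and nonlinear methods.
For $s<1$ we prove that the Gaussian design problem gives this least work, up to
factors depending only on $s$, for every covariance kernel and every weighting of
the error. Gaussian process regression with randomized tolerances attains it, and
its posterior variance is then a rigorous bound on the mean square error. The
equivalence fails for every $s\ge1$. For $s>1$ the least work is given instead by
an explicit convex problem. For $s<1$ and a uniform tolerance we express the least
work by Kolmogorov widths, and show that a greedy choice of positions and
tolerances is instance optimal for all kernels. For the squared exponential kernel
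we find the order of the least work and an optimal distribution of tolerances for
all $s>0$ and all weighted $L^q$ norms.
\end{abstract}

\section{Introduction}

Parameters $p$ of a physical system are identified by matching the output $y(p)$
of a model to measurements. If this has to be done often, and $y$ involves a
partial differential equation, it pays to build a surrogate for $y$ in advance.
The training data come from a numerical solver, which can be run at any position
$p$ with any tolerance $\tau$. Its work typically behaves like $\tau^{-2s}$. For
example, finite elements of order $r$ in $d_x$ space dimensions with an optimal
linear solver have $s=d_x/(2r)$. The basic question is how much work a surrogate
of prescribed accuracy requires, and how this work should be distributed.

Semler and Weiser~\cite{SW} turned this question into a design of experiments
problem for Gaussian process regression (GPR). They model the evaluation errors as
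independent centered normal variables, and minimize a weighted norm of the
posterior standard deviation over positions and tolerances under a work budget.
Their sequential heuristic saved much work in experiments, and has been extended to
gradient data~\cite{SW2} and to posterior sampling~\cite{Villani}. Two matters were
left open. First, discretization errors do not follow the assumed model. In the
finite element example of~\cite{SW} the error is underestimated, and the authors
attribute this to their assumptions being too simple. Second, there is no bound on
how much better some other method could be, whether based on GPR or not.

Evaluations with a price on precision have a long history in information-based
complexity~\cite{Plaskota}. For given data, Gaussian errors are known to correspond
to deterministic errors that are bounded in a \emph{Euclidean}
norm~\cite{Donoho,Plaskota}. A tolerance, however, bounds each error separately,
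and passing to the Euclidean norm loses the square root of the number of data.
Plaskota and Siedlecki~\cite{PS} obtain tractability results for both kinds of
errors when arbitrary linear functionals may be evaluated, and point out that the
optimal selection of noisy functionals is open in general. For exact point
evaluations and arbitrary kernels, Neumayer and Ullrich~\cite{NU} recently proved
that designs matching the Kolmogorov widths exist. Greedy designs were shown to
match them under decay assumptions or with logarithmic oversampling
in~\cite{NPU}, following~\cite{DPW,SH}. Multilevel methods~\cite{HajiAli,STK} do
account for the solver work. They give upper bounds when the discretization error
is a smooth function of $p$, which cannot be expected if the mesh is adapted to
each $p$.

In this paper $y$ is a Gaussian process with an arbitrary continuous kernel, and
nothing is known about the solver except that it meets its tolerance. All adaptive,
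randomized and nonlinear methods are admitted. We prove the following.
\begin{enumerate}
\item For $s<1$, methods for arbitrary solvers and (random) designs in the Gaussian
error model achieve \emph{the same} pointwise errors, at works that agree up to
factors depending only on $s$ (Thm.~\ref{th:main}). Thus the design problem
of~\cite{SW} describes the complexity of surrogate construction, although its error
model is wrong. This is the main result.
\item The restriction to $s<1$ is sharp. For $s>1$ the complexity is described by a
different design problem, which is convex (Thm.~\ref{th:slow}).
\item For $s<1$ and a uniform tolerance $\eps$, the least work is of order
$\eps^{-2s}n(\eps)$, up to an arbitrarily small relative change of $\eps$. Here
$n(\eps)$ is the inverse of the Kolmogorov widths. This order is attained by
simulating where the posterior standard deviation is largest, with an accuracy equal
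to that standard deviation (Thm.~\ref{th:greedy}). The constants depend neither on
the kernel nor on the dimension.
\item For the squared exponential kernel and the weighted norms used in~\cite{SW},
we determine the order of the least work for every $s>0$, including its dependence
on the weight (Thm.~\ref{th:se}).
\end{enumerate}

Several tools are borrowed. The upper bounds use the randomized telescoping sums of
McLeish~\cite{McLeish} and Rhee and Glynn~\cite{RG}, whose three regimes are those
of multilevel Monte Carlo~\cite{Giles}. Such sums have been applied to biased
oracles in optimization~\cite{Hu} and to the linear algebra of GPR~\cite{Pot}. The
lower bound in Thm.~\ref{th:main} rests on the van Trees inequality with the
classical $\cos^2$ density~\cite{GL}. We apply it conditionally on the whole run of
a method, since its usual averaged form would destroy the sparsity that makes a
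design cheap for $s<1$. For exact data and for Gaussian errors, the reduction of
adaptive methods to random designs is classical~\cite{Was,Plaskota}.
Thm.~\ref{th:greedy} uses a regularized Kiefer--Wolfowitz design~\cite{KW} and a
determinant argument related to those in~\cite{DPW,Srinivas}.

Section~\ref{sec:setting} defines solvers, methods and designs.
Section~\ref{sec:equivalence} compares methods with designs, and
Section~\ref{sec:designs} constructs optimal designs. Two examples in
Section~\ref{sec:examples} show that neither the randomization nor the condition
$s<1$ can be dropped.

\section{Surrogate models from inexact simulations}\label{sec:setting}

\subsection{Forward problem and work model}

Let $\X\subset\R^d$ be compact and $k$ a continuous positive semidefinite kernel on
$\X$. We write $H$ for its reproducing kernel Hilbert space, $\|\cdot\|$ for the
norm of $H$, and $k_p=k(\cdot,p)$. The forward model is $y\sim\mathcal{GP}(0,k)$.
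As in~\cite{SW}, we treat one scalar output. The kernel is known and fixed.

\paragraph{Solvers.}
A \emph{solver} is any family of measurable maps $y\mapsto y_\tau(p)$ with
\[
  |y_\tau(p)-y(p)|\le\tau\qquad\text{for all }p\in\X,\ \tau>0 .
\]
The errors may depend on $y$, $p$ and $\tau$ in an arbitrary way. A \emph{call}
$(p,\tau)$ returns $y_\tau(p)$ and takes work $\tau^{-2s}$, where $s>0$ is fixed.

\paragraph{Methods.}
A \emph{method} $A$ makes calls $(p_1,\tau_1),(p_2,\tau_2),\dots$, stops almost
surely after a finite number $N$ of them, and returns a function $\hat y$ on $\X$.
Each call, the decision to stop, and the values $\hat y(p)$ are measurable functions
of the answers received so far and of random numbers independent of $y$. To avoid
questions of measurability, each method draws its calls from some countable set.
Answers are stored, so that no call is made twice. The method is \emph{nonadaptive}
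if its calls do not depend on the answers. Its local error and its work are
\begin{equation}\label{eq:error-work}
  e_A(p):=\sup_{\text{solvers}}\bigl(\Ex|\hat y(p)-y(p)|^2\bigr)^{1/2},\qquad
  W(A):=\sup_{\text{solvers}}\Ex\sum_{i=1}^N\tau_i^{-2s}.
\end{equation}
Thus $e_A$ is the smallest root mean square error bound that is valid for every
solver. Only the simulation work is counted.

\begin{remark}
In~\cite{SW} simulations can be continued, so that only the smallest tolerance at
each position is paid for. This makes no difference up to constants. Rounding all
tolerances down to powers of two turns such a method into one of ours, and
multiplies the work by at most $4^s/(1-4^{-s})$.
\end{remark}

\subsection{Inverse problem and accuracy model}

For a bounded measurable weight $w\ge0$ and $1\le q\le\infty$, the global error of a
method and the \emph{least work} are
\[
  E(A):=\|w\,e_A\|_{L^q(\X)},\qquad W^*(\eps):=\inf\{W(A)\mid E(A)\le\eps\}.
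\]
The integral is an upper integral if $e_A$ is not measurable, and $q=\infty$ means
the supremum.

The weight converts surrogate errors into parameter errors. To see why the pointwise
error is the relevant quantity, let $y^m=y(p)+\delta$ be a measurement, possibly with
several components, and let $\hat p$ minimize $|\hat y(\cdot)-y^m|$. Then
$|\hat y(\hat p)-\hat y(p)|\le2|\hat y(p)-y^m|$. Whenever the computed surrogate
satisfies the stability estimate $|p'-p|\le w(p)|\hat y(p')-\hat y(p)|$ for all $p'$,
it follows that
\[
  |\hat p-p|\le 2w(p)\bigl(|\hat y(p)-y(p)|+|\delta|\bigr).
\]

\subsection{The Gaussian design problem}

A \emph{design} $\D$ is a finite list of pairs $(p_i,v_i)\in\X\times(0,\infty)$. It
stands for observations of $y(p_i)$ with independent errors
$\mathcal N(0,1/v_i)$, and is assigned the work $W(\D):=\sum_iv_i^s$. With
$M_\D:=\sum_iv_i\,k_{p_i}\otimes k_{p_i}$, the posterior variance has the standard
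representations
\begin{align}
  \sigma_\D^2(p)&=\langle k_p,(I+M_\D)^{-1}k_p\rangle\notag\\
  &=\min_a\ \Bigl\|k_p-\sum_ia_ik_{p_i}\Bigr\|^2+\sum_i\frac{a_i^2}{v_i}
  \label{eq:primal}\\
  &=\sup_{0\ne f\in H}\ \frac{f(p)^2}{\|f\|^2+\sum_iv_if(p_i)^2}.\label{eq:dual}
\end{align}
The GPR surrogate for data $Z_i$ is $\hat y(p)=\sum_ia_iZ_i$, where $a$ is the
minimizer in~\eqref{eq:primal}. In its work minimizing form, the design problem
of~\cite{SW} has the value
\[
  \Wd(\eps):=\inf\{W(\D)\mid E(\D)\le\eps\},\qquad E(\D):=\|w\,\sigma_\D\|_{L^q(\X)}.
\]
We allow repeated positions. For $s\le1$ they can be merged by adding their $v_i$,
which preserves $\sigma_\D$ and does not increase the work. A \emph{random design}
is a random variable whose values are countably many designs.

\section{Optimality of Gaussian Process Regression}\label{sec:equivalence}

\subsection{Randomized tolerances}

We first produce independent errors from a deterministic solver. The construction
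is that of~\cite{McLeish,RG}. Fix $p\in\X$, $\tau>0$ and
$m\in\{0,1,\dots,\infty\}$, where $m=\infty$ is allowed only if $s<1$. Let
$z_\ell:=y_{2^{-\ell}\tau}(p)$, draw a level $\ell^*$ with
$\Pb(\ell^*\ge\ell)=\beta_\ell:=2^{-(1+s)\ell}$, and set
\begin{equation}\label{eq:roulette}
  Z:=z_0+\sum_{\ell=1}^{\min(\ell^*,m)}\frac{z_\ell-z_{\ell-1}}{\beta_\ell},
  \qquad G_m:=\sum_{\ell=0}^m2^{(s-1)\ell}.
\end{equation}

\begin{lemma}\label{lem:roulette}
For every solver and every fixed $y$, the expected work for $Z$ is $G_m\tau^{-2s}$,
and
\[
  |\Ex Z-y(p)|\le2^{-m}\tau,\qquad \operatorname{Var}Z\le27G_m\tau^2 .
\]
\end{lemma}
\begin{proof}
The expected work is
$\sum_{\ell=0}^m\beta_\ell(2^{-\ell}\tau)^{-2s}=G_m\tau^{-2s}$. The increments
satisfy $|z_\ell-z_{\ell-1}|\le3\cdot2^{-\ell}\tau$. Hence $\Ex Z=z_m$, with
$z_\infty:=y(p)$. For $\ell\le j$, the covariance of
$\mathbf 1_{\ell^*\ge\ell}/\beta_\ell$ and $\mathbf 1_{\ell^*\ge j}/\beta_j$ is
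$1/\beta_\ell-1\in[0,1/\beta_\ell]$. Therefore
\[
  \operatorname{Var}Z\le\sum_{\ell=1}^m\frac{9\cdot4^{-\ell}\tau^2}{\beta_\ell}
  \Bigl(1+2\sum_{i\ge1}2^{-i}\Bigr)\le27G_m\tau^2 .\qedhere
\]
\end{proof}

\subsection{Quickly converging solvers}

The following theorem holds at all points $p$ simultaneously, and so applies to
every weight and every norm.

\begin{theorem}\label{th:main}
Let $0<s<1$ and $C_s:=27^s(1-2^{s-1})^{-1-s}$.
\begin{enumerate}
\item[(a)] For every random design $\D$ there is a nonadaptive method $A$, namely
GPR applied to data of the form~\eqref{eq:roulette}, with
\[
  W(A)\le C_s\,\Ex W(\D)\quad\text{and}\quad
  e_A(p)^2\le\Ex\,\sigma_\D^2(p)\ \text{ for all }p\in\X .
\]
\item[(b)] For every method $A$ there is a random design $\D$ with
\[
  \Ex W(\D)\le10^s\,W(A)\quad\text{and}\quad
  \Ex\,\sigma_\D^2(p)\le e_A(p)^2\ \text{ for all }p\in\X .
\]
This part also holds for $s=1$.
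\end{enumerate}
\end{theorem}
\begin{proof}
(a) Draw $\D$ independently of $y$. For each pair $(p_i,v_i)$, compute $Z_i$
from~\eqref{eq:roulette} with $m=\infty$ and $\tau^2=1/(27G_\infty v_i)$, using
independent levels. The expected work for $Z_i$ is
$27^sG_\infty^{1+s}v_i^s=C_sv_i^s$. Given $y$ and $\D$, the $Z_i$ are independent,
with means $y(p_i)$ and variances at most $1/v_i$. The GPR surrogate therefore
satisfies
\begin{equation}\label{eq:conditional}
  \Ex\bigl[|\hat y(p)-y(p)|^2\bigm|y,\D\bigr]
  \le\Bigl(y(p)-\sum_ia_iy(p_i)\Bigr)^2+\sum_i\frac{a_i^2}{v_i}.
\end{equation}
By~\eqref{eq:primal}, the mean of the right hand side over $y$ is $\sigma^2_\D(p)$.

(b) We may assume $W(A)<\infty$. We run $A$ with a randomly chosen solver, and read
a design off the run.

\emph{The solver.} Let $\phi(u):=\cos^2(\pi u/2)$ on $(-1,1)$ and $\phi:=0$
elsewhere. This is a probability density with a Lipschitz continuous derivative. On
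$(-1,1)$, the function $\psi:=-\log\phi$ satisfies
\begin{equation}\label{eq:fisher}
  \psi''\phi=\frac{\pi^2}{2},\qquad\text{hence}\qquad
  \int_{-1}^1\psi''\phi\,du=\pi^2 .
\end{equation}
For each of the countably many calls available to $A$, draw an independent variable
$\xi(p,\tau)$ with density $\phi$, and put $y_\tau(p):=y(p)+\tau\xi(p,\tau)$. All
other calls are answered exactly. Every realization of $\xi$ is a solver. The bounds
$e_A$ and $W(A)$ in~\eqref{eq:error-work} thus remain valid if the expectation
includes $\xi$.

\emph{The design.} Let $T$ consist of the random numbers of $A$, its calls
$(p_i,\tau_i)$ and the answers $z_i$ for $i\le N$. Write $\xi_i:=\xi(p_i,\tau_i)$,
and let $\D_T$ consist of the pairs $(p_i,v_i)$ with
\[
  v_i:=\tau_i^{-2}I_i,\qquad I_i:=\Ex[\psi''(\xi_i)\mid T]>0 .
\]

\emph{Its work.} The variable $c_i:=\mathbf 1_{i\le N}\tau_i^{-2s}$ is a function of
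$T$, and is determined before the $i$-th call is answered. Since that call is new,
$\xi_i$ has density $\phi$ conditionally on everything that precedes it. By
\eqref{eq:fisher},
$\Ex[c_iI_i]=\Ex[c_i\psi''(\xi_i)]=\pi^2\Ex c_i$. For $s\le1$, concavity gives
$I_i^s\le\pi^{2s}(1-s+sI_i/\pi^2)$, and so
\[
  \Ex W(\D_T)=\sum_i\Ex[c_iI_i^s]\le\pi^{2s}\sum_i\Ex c_i\le\pi^{2s}W(A).
\]

\emph{Its error.} Given $y$ and the random numbers, the successive answers have the
conditional densities $\tau_i^{-1}\phi((z_i-y(p_i))/\tau_i)$. The calls and the
stopping decision are functions of the earlier answers. By Bayes' formula, the law of
$y$ given $T$ is therefore the prior reweighted by
$\prod_i\phi((z_i-y(p_i))/\tau_i)$.

Fix $p$ and $T$, and let $V:=\operatorname{span}\{k_p,k_{p_1},\dots,k_{p_N}\}$.
Under the prior, the values of $y$ at these points are $y(x)=\langle g,k_x\rangle$
with a standard normal vector $g\in V$. Given $T$, this vector has the density
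\[
  \eta(g)\propto e^{-\|g\|^2/2}\prod_{i=1}^N\phi(\xi_i),\qquad
  \xi_i=\frac{z_i-\langle g,k_{p_i}\rangle}{\tau_i}.
\]
For $f\in V$ let $U:=-\partial_f\eta/\eta$ on $\{\eta>0\}$. On this set,
\[
  \frac{\partial_f^2\eta}{\eta}=U^2-\partial_fU,\qquad
  \partial_fU=\|f\|^2+\sum_i\tau_i^{-2}\psi''(\xi_i)f(p_i)^2 .
\]
The gradient of $\eta$ is Lipschitz continuous, and the derivatives up to second
order have Gaussian decay. The term $\eta\,\partial_fU$ is integrable
by~\eqref{eq:fisher}. Hence $\int\partial_f^2\eta\,dg=0$ gives
\[
  \Ex[U^2\mid T]=\|f\|^2+\sum_iv_if(p_i)^2 .
\]
Since $\hat y(p)$ is determined by $T$, integration by parts gives
$\Ex[U\,(y(p)-\hat y(p))\mid T]=\langle f,k_p\rangle=f(p)$. By the Cauchy--Schwarz
inequality,
\[
  \Ex\bigl[|y(p)-\hat y(p)|^2\bigm|T\bigr]\ge
  \frac{f(p)^2}{\|f\|^2+\sum_iv_if(p_i)^2}.
\]
Projecting $f$ onto $V$ does not decrease the quotient in~\eqref{eq:dual}. The
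supremum over $f\in V$ is thus $\sigma^2_{\D_T}(p)$, and
$\Ex\,\sigma_{\D_T}^2(p)\le e_A(p)^2$ follows.

Finally, round each $v_i$ up to an integer power of $10/\pi^2$. The resulting design
$\D$ takes countably many values, its variance is not larger than that of $\D_T$,
and $\Ex W(\D)\le10^sW(A)$.
\end{proof}

For $q\le2$, which includes the choice $q=2$ made in~\cite{SW}, deterministic
designs suffice.

\begin{corollary}\label{cor:main}
For $0<s<1$, $1\le q\le2$, and every kernel, weight and $\eps>0$,
\[
  \tfrac1{20}\,\Wd(2\eps)\le W^*(\eps)\le C_s\,\Wd(\eps).
\]
The upper bound holds for all $1\le q\le\infty$.
\end{corollary}
\begin{proof}
The upper bound is part (a). Let $E(A)\le\eps$, and take $\D$ from part (b). By
Jensen's inequality $\Ex\,\sigma_\D^q\le e_A^q$, and so $\Ex E(\D)^q\le\eps^q$. For
any $B>W(A)$, some realization has $E(\D)^q/\eps^q+W(\D)/(10B)\le2$. It satisfies
$E(\D)\le2\eps$ and $W(\D)\le20B$.
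\end{proof}

\begin{remark}
The reliability of $\sigma_\D$ in part (a) does not need a random forward model.
By~\eqref{eq:conditional}, the root mean square error for a fixed $y\in H$ is at most
$\max(1,\|y\|)\,\sigma_\D(p)$, whatever the solver.
\end{remark}

\begin{remark}
Thm.~\ref{th:main} extends to the work model $W_0(p)+c(p)\tau^{-2s}$, with a start-up
cost $W_0\ge0$ and a position dependent factor $c>0$. In (a), a design point causes
at most $\sum_\ell\beta_\ell\le2\le C_s$ calls on average. In (b), the design has one
pair for each call, at the same position.
\end{remark}

\subsection{Slowly converging solvers}

For $s>1$ the Gaussian design problem degenerates. Replacing $(p,v)$ by $m$ copies of
$(p,v/m)$ preserves $\sigma_\D$ and multiplies the work by $m^{1-s}$, so that
$\Wd(\eps)=0$ for all $\eps$. Systematic errors cannot be averaged out in this way.
This is quantified by a fooling argument, valid for every $s>0$.

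Enumerate the calls $(p_j,\tau_j)$ that a method $A$ makes with positive probability
when run with the exact solver $y_\tau(p)=y(p)$, and let $\nu_j$ be these
probabilities. Then
\begin{equation}\label{eq:nu-work}
  \sum_j\nu_j\tau_j^{-2s}\le W(A).
\end{equation}

\begin{lemma}\label{lem:shift}
For all $p\in\X$ and all $f\in H$ with $\|f\|\le1$,
\[
  |f(p)|\Bigl(1-\sum_{j:\,|f(p_j)|>\tau_j}\nu_j\Bigr)\le3e_A(p).
\]
\end{lemma}
\begin{proof}
Define a second solver that answers the call $(x,\tau)$ by $y(x)-f(x)$ if
$|f(x)|\le\tau$, and by $y(x)$ otherwise. Run $A$ on $y$ with the exact solver and,
with the same random numbers, on $y+f$ with the second solver. Let $R$ and $R'$ be
the two errors at $p$. If the first run makes no call with $|f(p_j)|>\tau_j$, both
runs receive the same answers, and then $R-R'=f(p)$. The left hand side of the claim
is thus at most $\Ex|R|+\Ex|R'|$. Clearly $\Ex|R|\le e_A(p)$. By the Cameron--Martin
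theorem, the law of $y+f$ has a density with respect to the law of $y$ whose second
moment is $\exp(\|f\|^2)$. The Cauchy--Schwarz inequality gives
$\Ex|R'|\le\exp(1/2)\,e_A(p)\le2e_A(p)$.
\end{proof}

The sum in the lemma is at most $\|f\|_\infty^{2s}W(A)$. Taking $f=k_p/\|k_p\|$
shows that $W^*(\eps)>0$ for small $\eps$, unless the empty design has error zero.
Hence Thm.~\ref{th:main}(a) fails for $s>1$, and the design problem has to be
changed.

\paragraph{Relaxed designs.}
A \emph{relaxed design} $\nu$ assigns weights $\nu_j\in(0,1]$ to finitely many calls
$(p_j,\tau_j)$, and weight zero to all others. We define
$W(\nu):=\sum_j\nu_j\tau_j^{-2s}$ and
\begin{equation}\label{eq:rho}
  \rho_\nu^2(p):=\min_a\ \Bigl\|k_p-\sum_ja_jk_{p_j}\Bigr\|^2
  +\sum_j\frac{a_j^2\tau_j^2}{\nu_j}+\Bigl(\sum_j|a_j|\tau_j\Bigr)^2 .
\end{equation}
In comparison with~\eqref{eq:primal}, the last term accounts for systematic errors.
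The expression being minimized is jointly convex in $(a,\nu)$, so that
$\rho_\nu^2(p)$ is convex in $\nu$, and $W(\nu)$ is linear. For $q\ge2$, minimizing
$W(\nu)$ subject to $\|w\rho_\nu\|_{L^q(\X)}\le\eps$ is therefore a convex problem.

\begin{theorem}\label{th:slow}
Let $s>1$. There is a constant $C_s'$, depending only on $s$, such that the following
holds for every kernel.
\begin{enumerate}
\item[(a)] For every relaxed design $\nu$ there is a nonadaptive method $A$ with
$W(A)\le C_s'W(\nu)$ and $e_A\le\sqrt2\,\rho_\nu$ on $\X$.
\item[(b)] For every method $A$ and every $\delta>0$ there is a relaxed design $\nu$
with $W(\nu)\le W(A)$ and $\rho_\nu\le9e_A+\delta$ on $\X$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) With $G:=(1-2^{1-s})^{-1}$ we have $G_m\le G\,2^{(s-1)m}$. For each $j$, let $m$
be the largest integer with $\beta_m\ge\nu_j$, so that $\beta_m<2^{1+s}\nu_j$. Compute
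$Z_j$ from~\eqref{eq:roulette} with $\tau=2^m\tau_j/\sqrt{27G}$, using independent
levels. By Lemma~\ref{lem:roulette}, the bias of $Z_j$ is at most $\tau_j$, and its
variance is at most $\tau_j^2/\beta_m\le\tau_j^2/\nu_j$. Its expected work is at most
\[
  G(27G)^s\beta_m\tau_j^{-2s}\le C_s'\,\nu_j\tau_j^{-2s},\qquad
  C_s':=2^{1+s}G(27G)^s .
\]
Put $\hat y(p):=\sum_ja_jZ_j$ with the minimizer $a$ of~\eqref{eq:rho}. Given $y$, the
mean square error is at most
\[
  \Bigl(\Bigl|y(p)-\sum_ja_jy(p_j)\Bigr|+\sum_j|a_j|\tau_j\Bigr)^2
  +\sum_j\frac{a_j^2\tau_j^2}{\nu_j},
\]
and the mean of this over $y$ is at most $2\rho_\nu^2(p)$.

(b) Take the countably many $\nu_j$ from~\eqref{eq:nu-work}. For $u\in H$, let
$Q(u)^2$ be the right hand side of~\eqref{eq:rho} with $u$ in place of $k_p$, and with
the infimum over finitely supported $a$. Then $Q$ is a seminorm on $H$ with
$Q(u)\le\|u\|$. Fix $p$. By the Hahn--Banach theorem there is $f\in H$ with
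\[
  f(p)=Q(k_p)\quad\text{and}\quad\langle f,u\rangle\le Q(u)\ \text{ for all }u\in H.
\]
In particular $\|f\|\le1$. Let $J$ be a finite set of indices with
$|f(p_j)|>2\tau_j$, and $S:=\sum_{j\in J}\nu_j$. Choosing
$a_j=\nu_j\operatorname{sign}f(p_j)/\tau_j$ on $J$ and $u=\sum_{j\in J}a_jk_{p_j}$,
we find
\[
  2S\le\langle f,u\rangle\le Q(u)\le(S+S^2)^{1/2},
\]
and hence $S\le1/3$. Lemma~\ref{lem:shift} applied to $f/2$ now gives
$Q(k_p)\le9e_A(p)$.

If only the first $n$ calls are kept, we obtain relaxed designs of work at most
$W(A)$. Their functions $\rho$ are continuous, and decrease to the continuous function
$p\mapsto Q(k_p)$ as $n\to\infty$. By Dini's theorem the convergence is uniform.
\end{proof}

\section{Optimal positions and tolerances}\label{sec:designs}

For $s<1$ the design problem is not convex. We now solve it up to constants in two
cases.

\subsection{A greedy strategy for arbitrary kernels}

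Let $w=1$ and $q=\infty$, so that a uniform tolerance is required. Define
\[
  n(\eps):=\min\{\dim V\mid V\subset H\text{ a subspace},\
  \dist(k_p,V)\le\eps\text{ for all }p\in\X\}.
\]
This inverse of the Kolmogorov widths of $\{k_p\}$ is finite by compactness. It is the
number of exact values of freely chosen linear functionals that are needed to reduce
the posterior standard deviation to $\eps$.

The greedy strategy starts from the empty design $\D_0$. In step $j$ it computes
\begin{equation}\label{eq:greedy}
  p_j\in\operatorname*{arg\,max}_{p\in\X}\sigma_{\D_{j-1}}(p),\qquad
  \sigma_j:=\sigma_{\D_{j-1}}(p_j).
\end{equation}
If $\sigma_j\le\eps$, it stops and returns $\D^\eps:=\D_{j-1}$. Otherwise it appends
the pair $(p_j,\sigma_j^{-2})$ to obtain $\D_j$. The designs are nested, and $\eps$
enters only through the stopping rule.

\begin{theorem}\label{th:greedy}
For each $\theta>1$ there are constants $c_\theta,C_\theta>0$ such that the following
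holds for all kernels, all $0<s\le1$ and all $\eps>0$.
\begin{enumerate}
\item[(a)] Every random design with $\Ex\,\sigma_\D^2\le\eps^2$ on $\X$ satisfies
$\Ex W(\D)\ge c_\theta\,\eps^{-2s}n(\theta\eps)$.
\item[(b)] The greedy strategy terminates, and
$W(\D^\eps)\le C_\theta(1-4^{-s})^{-1}\eps^{-2s}n(\eps/\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\lambda:=\theta^{1/3}$. Choose a finite set $F\subset\X$ such that each $k_p$
lies within $(\lambda^2-\lambda)\eps$ of some $k_x$ with $x\in F$. Let
$\mu\in[0,\infty)^F$ maximize
\[
  \log\det(I+B)-\lambda^2\eps^2\sum_{x\in F}\mu_x,\qquad
  B:=\sum_{x\in F}\mu_x\,k_x\otimes k_x .
\]
A maximizer exists because the first term grows only logarithmically. With
$\Gamma:=(I+B)^{-1}$, the optimality conditions state that
$\langle k_x,\Gamma k_x\rangle\le\lambda^2\eps^2$ on $F$, with equality if $\mu_x>0$.
Since $\Gamma\preceq I$, they imply
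\begin{equation}\label{eq:kw}
  \|\Gamma^{1/2}k_p\|\le\lambda^2\eps\ \text{ for all }p\in\X,\qquad
  t:=\tr(B\Gamma)=\lambda^2\eps^2\sum_x\mu_x .
\end{equation}
Let $V$ be spanned by the eigenvectors of $B$ with eigenvalues above $\lambda^2-1$. On
$V^\perp$ we have $\Gamma\succeq\lambda^{-2}I$, and so
$\dist(k_p,V)\le\lambda^3\eps=\theta\eps$. Each of these eigenvalues contributes at
least $1-\lambda^{-2}$ to $t$. Hence
\begin{equation}\label{eq:t-lower}
  t\ge(1-\lambda^{-2})\,n(\theta\eps).
\end{equation}

For a design $\D$ put $u_i:=\sqrt{v_i}\,\Gamma^{1/2}k_{p_i}$,
$\tilde M:=\sum_iu_i\otimes u_i$ and $P:=\tilde M(I+\tilde M)^{-1}$. Then
\[
  (I+M_\D)^{-1}\succeq(I+B+M_\D)^{-1}=\Gamma^{1/2}(I-P)\Gamma^{1/2}.
\]
Together with $0\preceq\Gamma^{1/2}B\Gamma^{1/2}\preceq I$, this gives
$\sum_x\mu_x\sigma_\D^2(x)\ge t-\tr P$. Moreover, by~\eqref{eq:kw} and $s\le1$,
\[
  \tr P=\sum_i\langle u_i,(I+\tilde M)^{-1}u_i\rangle
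  \le\sum_i\min(1,\|u_i\|^2)\le\sum_i\|u_i\|^{2s}\le(\lambda^2\eps)^{2s}W(\D).
\]
Taking expectations yields $\lambda^{-2}t\ge t-(\lambda^2\eps)^{2s}\,\Ex W(\D)$. In
view of~\eqref{eq:t-lower}, the claim holds with
$c_\theta=\lambda^{-4}(1-\lambda^{-2})^2$.

(b) The numbers $\sigma_j$ do not increase. Let $b\ge\eps$, and consider $m$
consecutive steps with $b<\sigma_j\le2b$. Let $\Gamma:=(I+M_\D)^{-1}$ for the design
$\D$ preceding them. Let $K$ be the Gram matrix of the $m$ vectors
$u_j:=\Gamma^{1/2}k_{p_j}/\sigma_j$. Each step multiplies $\det(I+M)$ by
$1+\sigma_j^{-2}\sigma_j^2=2$, and therefore
\[
  \det(I+K)=2^m .
\]
The first of these steps maximizes $\|\Gamma^{1/2}k_p\|$, so that $\|u_j\|\le2$ and
$\tr K\le4m$. Let $V$ realize $n:=n(\eps/\theta)$. Then
$\dist(u_j,\Gamma^{1/2}V)\le1/\theta$. Thus $K$ is the sum of a matrix of rank at most
$n$ and a positive semidefinite matrix of trace at most $m/\theta^2$. By Weyl's
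inequality, the eigenvalues of $K$ other than the $n$ largest sum to at most
$m/\theta^2$. The concavity of the logarithm now gives
\[
  m\log2\le n\log(1+4m/n)+m\log(1+\theta^{-2}),
\]
where the first term on the right is absent if $n=0$. Since
$\log(1+\theta^{-2})<\log2$, this forces $m\le C_\theta n$. Each of the $m$ steps has
work at most $b^{-2s}$. Summing over $b=2^i\eps$, $i\ge0$, proves the bound. Only
finitely many of these ranges occur, so the strategy terminates.
\end{proof}

\begin{corollary}\label{cor:greedy}
Let $0<s<1$, $\theta>1$, $w=1$ and $q=\infty$. Let $A^\eps$ be the method obtained
from $\D^\eps$ by Thm.~\ref{th:main}(a). Then $E(A^\eps)\le\eps$, and
\[
  c\,\eps^{-2s}n(\theta\eps)\le W^*(\eps)\le W(A^\eps)
  \le C\,\eps^{-2s}n(\eps/\theta)\le C'\,W^*(\eps/\theta^2)
\]
with constants $c,C,C'>0$ that depend only on $s$ and $\theta$.
\end{corollary}
\begin{proof}
The first inequality combines Thm.~\ref{th:main}(b) with Thm.~\ref{th:greedy}(a). The
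next two combine Thm.~\ref{th:main}(a) with Thm.~\ref{th:greedy}(b). The last one
follows from the first, applied to $\eps/\theta^2$.
\end{proof}

So each of the $n(\eps)$ degrees of freedom costs as much as one simulation with
tolerance $\eps$. For a Mat\'ern kernel of order $\alpha$ on a cube, the classical
order $n(\eps)\asymp\eps^{-d/\alpha}$ gives $W^*(\eps)\asymp\eps^{-2s-d/\alpha}$.

\begin{remark}
For a continuous weight $w>0$, choose $p_j$ in~\eqref{eq:greedy} as a maximizer of the
acquisition function $w\sigma_{\D_{j-1}}$ of~\cite{SW}, and stop when this maximum is
at most $\eps$. This is the greedy strategy for the kernel $w(p)k(p,p')w(p')$, with
$v_i$ replaced by $v_i/w(p_i)^2$. The bound $W(A^\eps)\le C'W^*(\eps/\theta^2)$ thus
persists, with an additional factor $(\max w/\min w)^{2s}$.
\end{remark}

\subsection{The squared exponential kernel with weights}

We now consider the setting of~\cite{SW}, namely a box, normalized to $\X=[-1,1]^d$,
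and
\[
  k(p,p')=\sigma_f^2\exp\bigl(-\tfrac12(p-p')^TL^{-1}(p-p')\bigr)
\]
with a positive definite matrix $L$. Let
$\omega(p):=\pi^{-d}\prod_{i=1}^d(1-p_i^2)^{-1/2}$ be the Chebyshev density, and
$\Lambda:=\log(1/\eps)/\log\log(1/\eps)$.

\begin{theorem}\label{th:se}
Let $s>0$, $1\le q\le\infty$, and $1/r:=1/q+1/(2s)$. Let $w$ be continuous and
positive. For all sufficiently small $\eps$,
\[
  c\,\bigl\|w\,\omega^{1/(2s)}\bigr\|_{L^r}^{2s}\,\Lambda^d\eps^{-2s}
  \le W^*(\eps)\le
  C\,\bigl\|w\,\omega^{1/(2s)}\bigr\|_{L^r}^{2s}\,\Lambda^d\eps^{-2s},
\]
where $c,C>0$ depend on $d$, $k$ and $s$, but not on $w$ or $q$. For $s<1$ the same
bounds hold for $\Wd(\eps)$.
\end{theorem}
\begin{proof}
Constants in this proof depend only on $d$, $k$ and $s$. With
$\gamma(p):=\sigma_f\exp(-\frac12p^TL^{-1}p)$, the functions
$\gamma(p)(L^{-1/2}p)^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb N_0^d$, form an
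orthonormal basis of $H$. Let $\mathcal P_N$ be the polynomials of degree at most $N$
in each variable. The coefficients of $P\in\mathcal P_N$ in the variables $L^{-1/2}p$
have absolute sum at most $C^N\|P\|_\infty$, and only $|\alpha|\le dN$ occurs.
Conversely, for $\|f\|\le1$, truncating the expansion of $f/\gamma$ at
$|\alpha|\le N$ leaves an error of at most $(\sum_{j>N}C^j/j!)^{1/2}$. For large $N$
we thus have
\begin{equation}\label{eq:poly}
  \|\gamma P\|\le N^{dN}\|P\|_\infty\ \text{ for }P\in\mathcal P_N,\qquad
  \inf_{P\in\mathcal P_N}\|f/\gamma-P\|_\infty\le N^{-N/3}\ \text{ for }\|f\|\le1 .
\end{equation}

\emph{Lower bound.} Let $N:=\lfloor\Lambda/(2d)\rfloor$, so that
$N^{dN}\le\eps^{-1/2}$. Fix an integer $\kappa>1/(4s)$ and put
$m:=\lfloor N/\kappa\rfloor$. The Jackson kernel
\[
  J(u):=\Bigl(\frac{\sin(mu/2)}{m\sin(u/2)}\Bigr)^{2\kappa}
\]
is an even trigonometric polynomial of degree at most $N$, with $0\le J\le J(0)=1$ and
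$\int_{-\pi}^\pi J^{2s}\,du\le C/N$. For $d=1$ define
$P_{\cos u}(\cos u'):=J(u'-u)+J(u'+u)$, and for $d>1$ take tensor products. We obtain
$P_p\in\mathcal P_N$ with
\begin{equation}\label{eq:needle}
  0\le P_p\le2^d,\qquad P_p(p)\ge1,\qquad
  \int_\X P_p(x)^{2s}\omega(p)\,dp\le CN^{-d}\ \text{ for all }x\in\X .
\end{equation}
Let $A$ have finite work and $E(A)\le\eps$. With $\nu_j$ from~\eqref{eq:nu-work}, set
\[
  \Phi(p):=\eps^{-s}+\sum_j\nu_j\tau_j^{-2s}P_p(p_j)^{2s},\qquad
  f:=c_0\,\Phi(p)^{-1/(2s)}\,\gamma P_p .
\]
For a small constant $c_0$ we have $\|f\|\le1$ by~\eqref{eq:poly}, and
\[
  \sum_{j:\,|f(p_j)|>\tau_j}\nu_j\le\sum_j\nu_j\Bigl|\frac{f(p_j)}{\tau_j}\Bigr|^{2s}
  \le(c_0\max\gamma)^{2s}\le\frac12 .
\]
Lemma~\ref{lem:shift} gives $e_A(p)\ge c\,\Phi(p)^{-1/(2s)}$. By H\"older's
inequality, \eqref{eq:needle} and~\eqref{eq:nu-work},
\begin{equation}\label{eq:hoelder}
  \bigl\|w\,\omega^{1/(2s)}\bigr\|_{L^r}^{2s}
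  \le\bigl\|w\,\Phi^{-1/(2s)}\bigr\|_{L^q}^{2s}\int_\X\Phi\,\omega\,dp
  \le C\eps^{2s}\bigl(\eps^{-s}+\Lambda^{-d}W(A)\bigr).
\end{equation}
The term $C\eps^s$ tends to zero, and the lower bound follows.

\emph{Upper bound.} Now let $N:=\lceil4\Lambda\rceil$, so that $N^{-N/3}=o(\eps)$. Let
$K:=2F_{2N}-F_N$ be the de la Vall\'ee Poussin kernel, where
$F_N(u)=\sum_{|j|<N}(1-|j|/N)\cos ju$. For $d=1$ and $i=1,\dots,2N$ define
\[
  u_i:=\frac{(i-1/2)\pi}{2N},\qquad x_i:=\cos u_i,\qquad
  b_i(\cos u):=\frac{K(u-u_i)+K(u+u_i)}{4N}.
\]
The kernel $K$ has degree below $2N$, and its Fourier coefficients up to order $N$
equal one. The $4N$ angles $\pm u_i$ are equidistant. Hence $\sum_ib_iP(x_i)=P$ for all
$P\in\mathcal P_N$. The usual bound for the Fej\'er kernel gives
$|b_i(\cos u)|\le C(1+N|u-u_i|)^{-2}$. For $d>1$ take tensor products. Then
$\sum_i|b_i(p)|\le C$, and the contribution of the nodes outside any fixed
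neighborhood of $p$ tends to zero uniformly in $p$. For each continuous $t>0$ and all
large $N$, we therefore have $\sum_i|b_i(p)|\,t(x_i)\le Ct(p)$ on $\X$.

Call the solver at $x_i$ with tolerance $\tau_i:=c_1\eps\,t(x_i)$, and return
$\hat y(p):=\sum_ia_iy_{\tau_i}(x_i)$ with $a_i:=\gamma(p)b_i(p)/\gamma(x_i)$.
By~\eqref{eq:poly}, $\|k_p-\sum_ia_ik_{x_i}\|\le CN^{-N/3}$. For a small constant $c_1$
and small $\eps$, this yields
\[
  e_A(p)\le\Bigl\|k_p-\sum_ia_ik_{x_i}\Bigr\|+\sum_i|a_i|\tau_i\le\eps\,t(p),\qquad
  W(A)\le C\Lambda^d\eps^{-2s}\int_\X t^{-2s}\omega\,dp,
\]
the second bound by convergence of Riemann sums. Let
\begin{equation}\label{eq:profile}
  t_*\propto(\omega/w^q)^{1/(q+2s)}\ \text{ if }q<\infty,\qquad
  t_*=1/w\ \text{ if }q=\infty,
\end{equation}
normalized by $\|wt_*\|_{L^q}=1$. With $t_*^{-2s}$ in place of $\Phi$, the first
inequality in~\eqref{eq:hoelder} is an equality, so that
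$\int t_*^{-2s}\omega\,dp=\|w\omega^{1/(2s)}\|_{L^r}^{2s}$. For a large constant $R$,
the function $t:=\min(t_*,R)$ is continuous, satisfies $\|wt\|_{L^q}\le1$, and at most
doubles this integral. This proves the upper bound.

By~\eqref{eq:primal}, the design with the pairs $(x_i,\tau_i^{-2})$ also satisfies
$\sigma_\D\le\eps t$, which gives the upper bound for $\Wd$. For $s<1$ the lower bound
carries over by Cor.~\ref{cor:main}.
\end{proof}

For this kernel the weight should thus determine the tolerances, according
to~\eqref{eq:profile}, while the positions can remain on a Chebyshev grid. The constant
choice $t=1/\|w\|_{L^q}$ needs work at most $C\|w\|_{L^q}^{2s}\Lambda^d\eps^{-2s}$.
Compared with the best single tolerance, varying the tolerances therefore saves at most a
factor of order $(\|w\|_{L^q}/\|w\omega^{1/(2s)}\|_{L^r})^{2s}$, which does not grow as
$\eps\to0$.

\section{Analytical Examples}\label{sec:examples}

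Both examples use $w=1$ and $q=\infty$.

\subsection{Randomization is necessary}

The method in Thm.~\ref{th:se} is deterministic, but its constants depend on the kernel
and the dimension. Bounds that are uniform in the kernel cannot be obtained from a fixed
list of calls, however the answers are processed. Let $\X$ be the unit sphere in $\R^d$
and $k(p,p')=p^Tp'$, so that $H=\R^d$. The coordinate vectors with $v_i=\eps^{-2}$ form
a design of error at most $\eps$. Hence $W^*(\eps)\le C_s\,d\,\eps^{-2s}$ for $s<1$.

\begin{theorem}
For this kernel and $\eps\le1/4$, every method with a fixed list of calls and
$E(A)\le\eps$ has $W(A)\ge c\,d^{1+s}\eps^{-2s}$, where $c>0$ depends only on $s$.
\end{theorem}
\begin{proof}
Let $b:=8\eps/\sqrt d$, and suppose that $\sum_j(b/\tau_j)^{2s}\le c_0d$ with
$c_0\le1/2$. Then at most $d/2$ calls have $\tau_j\le b$. Let $V$ be a subspace of
dimension $n=\lceil d/2\rceil$ orthogonal to their positions, and let $g/b$ be standard
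normal in $V$. \v Sid\'ak's inequality~\cite{Sidak} states that a centered Gaussian
vector lies in an intersection of symmetric slabs with a probability at least the
product of the individual probabilities. For a standard normal variable $\zeta$ and
$x\ge1$ we have $-\log\Pb(|\zeta|\le x)\le Cx^{-2s}$. Therefore
\[
  \Pb\bigl(|g^Tp_j|\le\tau_j\text{ for all }j\bigr)
  \ge\prod_{j:\,\tau_j>b}\Pb(|\zeta|\le\tau_j/b)\ge e^{-Cc_0d}.
\]
On the other hand, Chernoff's bound gives
$\Pb(|g|\le4\eps)\le\Pb(\chi_n^2\le n/2)\le e^{-d/25}$. If $c_0<1/(25C)$, some $g$ in
all the slabs has $|g|>4\eps$. Lemma~\ref{lem:shift} with $p=g/|g|$ and $f=4\eps p$ then
yields $4\eps\le3\eps$, a contradiction. Hence $W(A)>c_0d\,b^{-2s}$.
\end{proof}

The exponent $1+s$ is the one that appears in the deterministic upper bounds
of~\cite{PS}.

\subsection{The critical exponent}

Let $s=1$ and $\X=\{0,1,2\}^d$. Let $k(p,p')=(-1/2)^{h(p,p')}$, where $h$ is the Hamming
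distance. The $k_p$ are tensor products of three planar unit vectors at angles of
$120^\circ$, and so $\sum_pk_p\otimes k_p=(3/2)^dI$. Assigning $v=(2/3)^d\eps^{-2}$ to
every point shows that $\Wd(\eps)\le2^d\eps^{-2}$.

\begin{theorem}
For this kernel, $s=1$ and $\eps\le1/6$, we have
$W^*(\eps)\ge c\sqrt d\;2^d\eps^{-2}$ with an absolute constant $c>0$.
\end{theorem}
\begin{proof}
Let $E(A)\le\eps$. For each $p$, Lemma~\ref{lem:shift} with $f=6\eps k_p$ shows that the
$\nu_j$ with $6\eps2^{-h(p,p_j)}>\tau_j$ sum to at least $1/2$. We average this over a
uniformly distributed $p$. The distance $h=h(p,p_j)$ satisfies
\[
  \Pb(h=i)=2^{-d}4^i\binom di\Bigl(\frac13\Bigr)^i\Bigl(\frac23\Bigr)^{d-i}
  \le\frac{C\,2^{-d}4^i}{\sqrt d}.
\]
Summing over all $i$ with $2^i<6\eps/\tau_j$ gives
$\Pb(6\eps2^{-h}>\tau_j)\le C2^{-d}d^{-1/2}\eps^2\tau_j^{-2}$. With~\eqref{eq:nu-work} we
arrive at $1/2\le C2^{-d}d^{-1/2}\eps^2W(A)$.
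\end{proof}

Thus Thm.~\ref{th:main}(a) fails for $s=1$ as well, even if a constant factor in the
error is allowed.

\begin{remark}
The loss at $s=1$ is at most logarithmic. For a design with $n$ pairs,
use~\eqref{eq:roulette} with $m=\lceil\log_4n\rceil$ and $\tau^2=1/(27(m+1)v_i)$. The work
is at most $27(m+1)^2W(\D)$. The biases contribute at most
$2^{-m}\sum_i|a_i|v_i^{-1/2}\le\sigma_\D(p)$ to the error of GPR, so that
$e_A\le2\sigma_\D$.
\end{remark}

\section{Conclusion}

The design problem with independent Gaussian errors describes the cost of building a
surrogate from an arbitrary error-controlled solver, uniformly over all kernels, exactly
when $s<1$. In that range, randomized tolerances make the posterior variance a valid error
bound, and neither adaptivity nor nonlinear processing saves more than a constant factor.
For a uniform tolerance, the greedy rule~\eqref{eq:greedy} is optimal up to constants. For
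$s>1$ the convex problem based on~\eqref{eq:rho} takes the place of the Gaussian one.

The results concern mean square errors and expected work, for a known kernel and weight and
a solver that meets its tolerance. The lower bounds do not apply if more is known about the
solver, such as the smooth dependence of its error on $p$ that multilevel methods exploit.
Two questions remain open here: a characterization up to constants for general kernels at
$s=1$, and an efficient solution of the design problem for general kernels with constants
independent of the weight.

\end{document}
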